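# A zero-temperature quench selects the ferromagnetic state of the hierarchical Dyson model at intermediate decay rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We quench Dyson's hierarchical ferromagnet, with $N$ spins and decay parameter $\sigma$, from infinite to zero temperature. We ask whether asynchronous Glauber dynamics finds the ferromagnetic state or is caught by a meta-stable mixture, and we prove that the answer is not monotone in $\sigma$.

For $0\le\sigma<1/4$, both outcomes have probability bounded away from zero. For $1/4<\sigma<1/2$, with probability $1-O(N^{-c})$, the dynamics ends in the ferromagnetic state with the sign of the initial majority. It does so although the mixtures are still stable and the top level of couplings supplies a vanishing part of the initial fields. For $\sigma>1/2$, with probability tending to one, a positive fraction of the spins stays frozen at each sign.

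The main step is a local limit theorem for the empirical distribution of the local fields during the early evolution. The results carry over to the hierarchical Hopfield network with one pattern. The boundary values $\sigma=1/4$ and $\sigma=1/2$ are not treated.

## Introduction

A system with many stable states raises two separate questions: which states exist, and which ones the dynamics reaches. For Dyson's hierarchical ferromagnet [1], Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani [2,3] studied mixture states, in which large clusters carry opposite magnetizations, and interpreted them as parallel retrieval. Appendix A of [2] turns to the second question. It considers zero-temperature dynamics from random spins and asks whether the weak top level of couplings can align the two halves. Its test compares the field sent by that level with the rest of the initial field.

We ask how the outcome of this quench depends on the decay rate. The range $1/2<\sigma<1$ of [2] ensures an extensive energy. Zero-temperature dynamics is unchanged by rescaling the energy, so the question makes sense for all $\sigma\ge0$. We find that the quench reliably selects the ferromagnetic state in the window $1/4<\sigma<1/2$, where the test on initial fields says that it should not. It fails to do so on both sides of the window. In particular, making the interaction more local can help the system to order globally.

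Earlier dynamical work on hierarchical lattices concerns energy barriers and escape times at low temperature [4,5]. Trapping after a quench is familiar from simulations on Euclidean lattices [6]. Rigorous proofs that the initial majority wins are available on random graphs. Gheissari, Newman and Stein [7] treat the present dynamics on dense graphs, and Goel and Sah [8] treat synchronous updates on sparse ones. Those models have no underlying geometry.

The closest study with a geometry is by Corberi, Iannone, Kumar, Lippiello and Politi [9]. They consider a ring with non-summable power-law couplings, using simulations and an approximation of uncorrelated spins. They predict exponential growth of the magnetization, at a rate whose scaling changes at the exponent corresponding to $\sigma=1/4$. They also predict that domains become unlikely throughout the non-summable range. For the hierarchical model we prove the exponential growth when $1/4<\sigma<1/2$, and we show that the analogue of the second prediction fails when $\sigma<1/4$. We know of no earlier proof of selection for couplings of this kind.

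The difficulty is that the update rule is discontinuous. Inside the window, the collective signal has size $N^{1/2-2\sigma}$, while a single nearby flip changes a field by order one. We must therefore count spins whose fields lie in very short intervals, in a configuration already correlated by the dynamics. As in [7], we condition on partial information revealed by the updates. The new ingredient is a family of local rearrangements that preserve the entire history of updates, which lets us refine the count one scale at a time.

In Section One we state the result and treat slow and fast decay. Section Two is devoted to the window. Conclusions and an appendix of elementary estimates close the paper.

## 1. Analysis of the quench in the Dyson hierarchical model

Let $N=2^K$, $\alpha=2\sigma$ and $\gamma=1-\alpha$. A *block of level $f$* is a dyadic interval of $\{1,\dots,N\}$ with $2^f$ sites, and $B_f(i)$ is the one containing $i$. We write $M_B=\sum_{i\in B}S_i$ and $m_B=M_B/|B|$, and $m$ is the global magnetization.

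**Definition 1.** The Hamiltonian and the local fields are
$$H_K=-\sum_{f=1}^K2^{-\alpha f}\sum_{B\text{ of level }f}\ \sum_{i<j\in B}S_iS_j,\qquad h_i=\sum_{j\ne i}J_{ij}S_j=\sum_{f=1}^K2^{-\alpha f}\big(M_{B_f(i)}-S_i\big).\tag{1}$$

**Definition 2.** In the *quench*, the $S_i(0)$ are independent uniform signs, and each site has an independent Poisson clock of rate one. When the clock at $i$ rings, $S_i$ is set to $\operatorname{sgn}h_i$. It is left unchanged if $h_i=0$.

Every flip lowers the energy, so there is a final state $S(\infty)$.

**Definition 3.** The states of *depth* $0$ are the ferromagnetic states $\pm\mathbf 1$. A state of depth $n\ge1$ is constant on each block of level $K-n$ and takes opposite values on sibling blocks of that level.

Depth one gives the mixtures $m_{left}=-m_{right}$ of [2]. If $\alpha<1$ and $u$ has fixed depth $n$, then for large $N$
$$u_ih_i(u)\ge2^{\gamma(K-n)}-K\ge\kappa N^\gamma,\qquad\kappa=2^{-\gamma n-1}.\tag{2}$$
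All these states are therefore absorbing throughout the range $\sigma<1/2$.

**Theorem 1.**

1. Let $0\le\sigma<1/4$ and fix $n\ge0$. There is $c>0$ such that, for large $N$, every state $u$ of depth $n$ satisfies $\mathbb P(S(\infty)=u)\ge c$.
2. Let $1/4<\sigma<1/2$. There is $c>0$ such that, with probability $1-O(N^{-c})$, all local fields have the sign of $m(0)$ at time $N^{2\sigma-1}\log^4N$, and
$$S(\infty)=\operatorname{sgn}(m(0))\,\mathbf 1.$$
3. Let $\sigma>1/2$. There is $c>0$ such that the following holds with probability tending to one. In every block with at least $\log^2N$ sites, a fraction at least $c$ of the spins equals $+1$ at all times, and a fraction at least $c$ equals $-1$ at all times.

**Corollary 1.** For $1/4<\sigma<1/2$, the probability of ending in a depth-one mixture tends to $0$. If the level $f=K$ is deleted from (1), it tends to $1/2$.

Indeed, after the deletion the halves are independent, and part 2 applies to each. Yet the deleted level contributes only order $N^{1/2-2\sigma}\to0$ to an initial field of order one.

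The gauge change $S_i\to\xi_iS_i$ preserves the initial law. Hence both statements also hold for the hierarchical Hopfield network with one pattern $\xi$, with overlaps in place of magnetizations.

### 1.1 The slow-decay scenario

Let $\alpha<1/2$ and let $u$ have depth $n$. We first show that the event
$$E=\{u_ih_i(0)\ge N^{1/2-\alpha}\text{ for all }i\}$$
has probability bounded below. Under $\mathbb Q$, let the spins be independent with means $su_i/\sqrt N$. By (2), $\mathbb E_{\mathbb Q}u_ih_i\ge s\kappa N^{1/2-\alpha}$. The sub-Gaussian maximal inequality, applied level by level, gives
$$\mathbb E_{\mathbb Q}\max_i|h_i-\mathbb E_{\mathbb Q}h_i|\le2K+\sum_{f\le K}2^{(1/2-\alpha)f}\sqrt{2(K-f+1)}\le CN^{1/2-\alpha},$$
with $C$ independent of $s$. For $s=(2C+1)/\kappa$, Markov's inequality gives $\mathbb Q(E)\ge1/2$. By Cauchy–Schwarz,
$$\mathbb P(E)\ge\tfrac14(1+s^2/N)^{-N}\ge\tfrac14e^{-s^2}.$$

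Now fix $S(0)\in E$ and order the sites by their first ring. Let $S^{[k]}$ equal $u$ on the first $k$ sites and $S(0)$ elsewhere, and put $p=k/N$. The mean of $u_ih_i(S^{[k]})$ is at least
$$(1-p)N^{1/2-\alpha}+p\kappa N^{1-\alpha}\ge a_p:=\tfrac\kappa2\big(N^{1/2-\alpha}+pN^{1-\alpha}\big).$$

Its random part is a sum of $k$ draws without replacement from the numbers $u_iJ_{ij}(u_j-S_j(0))$, where $J_{ii}=0$. Bernstein's inequality applies to such sums [10, Theorem 4]. The terms are bounded by $2K$, and the variance parameter is at most $4p\sum_jJ_{ij}^2\le CpN^{1-2\alpha}$. Since $a_p^2\ge\kappa^2pN^{3/2-2\alpha}$, a union bound shows that all the numbers $u_ih_i(S^{[k]})$ are positive with probability tending to one.

On this event the dynamics runs through $S^{[0]},\dots,S^{[N]}=u$. This proves part 1. ∎

### 1.2 The fast-decay scenario

Let $\alpha>1$, and choose $n\ge1$ with $\sum_{f>n}2^{\gamma f}<2^{-\alpha}$. In a constant block of level $n$, each spin satisfies
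$$S_ih_i\ge2^{-\alpha}-\sum_{f>n}2^{\gamma f}>0,$$
whatever happens outside. Such a block never changes. Initially these blocks are independent, and each is constant with a prescribed sign with probability $2^{-2^n}$. Hoeffding's inequality and a union bound prove part 3. ∎

## 2. Analysis of the selection window

From now on $1/2<\alpha<1$. Set
$$\nu=\tfrac12\big(\alpha-\tfrac12\big),\quad\delta=\tfrac12(1-2^{-\gamma})\nu,\quad r=\lfloor(1-\delta)K\rfloor,\quad L=2^r,\quad\tau=N^{-\gamma}\log^4N.$$
Note that $\delta<1/25$. All times below lie in $[0,\tau]$. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. Borrowing a notation from random matrix theory, we write $X\prec Y$ if, for every $\epsilon>0$, w.o.p. $|X|\le N^\epsilon Y$. The bound is required simultaneously for all times, levels, blocks and intervals involved. For example, $\tau L^\gamma\prec N^{-\gamma\delta}$.

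**Definition 4.** The process $S^{(l)}$ has the same initial spins and clocks as $S$, but uses only the levels $f\le l$ in (1). Thus $S^{(K)}=S$. Its *coarse field* on a block $B$ of level $r$ is
$$G^{(l)}_B=\sum_{f=r}^l2^{\gamma f}m^{(l)}_{B_f},$$
where $B_f\supseteq B$ has level $f$. The sum is empty if $l<r$.

The initial field at a site converges in law to
$$\eta=\sum_{d\ge1}\frac{2^{-\alpha d}}{1-2^{-\alpha}}X_d,$$
where the $X_d$ are independent sums of $2^{d-1}$ uniform signs. Appendix A shows that $\eta$ has an even, bounded, Lipschitz and strictly positive density $\rho$. We put
$$\Phi(x)=2\int_0^x\rho,\qquad\chi=2\rho(0).$$

The appendix also proves two concentration facts.

**(C1)** Suppose a pure jump process has jumps bounded by $4$, occurring with predictable intensity $\varrho$. For deterministic $\varepsilon\in(0,1]$, w.o.p. its martingale part is at most $\varepsilon\int_0^t\varrho+16\varepsilon^{-1}\log^2N$ in absolute value, for all $t$.

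**(C2)** Suppose that, for each of $n$ disjoint blocks $b$, the quantity $Z_b(t)$ depends only on the clocks and initial spins in $b$, is odd in these spins, and is $O(N)$-Lipschitz between rings. Then the average of the $Z_b(t)$ is $\prec n^{-1/2}\max_b|Z_b(t)|+N^{-2}$.

By (C1), w.o.p. each block $B$ has at most $2\tau|B|+16\log^2N$ rings. With Hoeffding's inequality this gives, w.o.p.,
$$|M^{(l)}_B(t)|\le C\big(|B|^{1/2}\log N+\tau|B|+\log^2N\big).\tag{3}$$

### 2.1 The distribution of the local fields

For a block $B$ of level at most $\min(l,r)$ and an interval $I$, let $n_B(I)$ count the sites $i\in B$ with $h^{(l)}_i(t)\in I$.

**Proposition 1.** We have
$$n_B(I)\prec|B|\min(|I|,1)+|B|^\gamma.\tag{4}$$
If $l\ge r$ and $B$ has level $r$, then w.o.p., for all $t$ and $I$,
$$\Big|n_B(I)-L\int_I\rho\big(x-G^{(l)}_B(t)\big)dx\Big|\le N^{-c}L\min(|I|,1)+N^{1/10}L^\gamma.\tag{5}$$

*Proof.* We drop the superscript and write $G$ for the coarse field on the level-$r$ block containing $B$. Fix $0<a<\gamma\delta/10$. Let $\mathcal H(\Delta)$ be the following statement: for some $c>0$, w.o.p.,
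$$\Big|n_B(I)-|B|\int_I\rho(x-G)dx\Big|\le N^{-c}|B|\min(|I|,1)$$
for all $t$, all $B$ of level at most $\min(l,r)$ with $|B|^\alpha\Delta\ge N^a$, and all $I$ with $|I|\ge\Delta$. We prove it for successively smaller $\Delta$.

*Step 1: a first resolution.* Let $|B|\ge N^a$. Divide $B$ into blocks of size $R\asymp N^{a/2}$, and let $\eta_i$ be the part of $h_i(0)$ due to the levels up to $\log_2R$.

If no clock in the sub-block of $i$ rings before $\tau$, then (3) gives
$$h_i(t)-G(t)-\eta_i\prec R^{1/2-\alpha}+\tau L^\gamma.$$
The remaining sites form a fraction $\prec R/|B|+R\tau$ of $B$.

The families $(\eta_i)$ in different sub-blocks are independent, and each $\eta_i$ can be coupled with $\eta$ up to an error $\prec R^{1/2-\alpha}$. Apply Hoeffding's inequality on a grid of thresholds, and recall that $\rho$ is bounded. For some $\theta_0\in(0,a/2)$, w.o.p., the empirical distribution function of $(h_i(t)-G(t))_{i\in B}$ is then uniformly within $N^{-2\theta_0}$ of that of $\eta$. This proves $\mathcal H(\Delta_0)$ for $\Delta_0=N^{-\theta_0}$.

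Put $\theta=\theta_0/20$ and $\Delta_k=\Delta_0N^{-k\theta}$. Assume $\mathcal H(\Delta_0),\dots,\mathcal H(\Delta_k)$, and write $\Delta=\Delta_k$, $\Delta'=\Delta_{k+1}$. Then w.o.p. every block of level at most $\min(l,r)$ satisfies
$$n_B(I)\le N^{2a}|B|\big(|I|+|B|^{-\alpha}+\Delta\big).\tag{6}$$
To see this, let $x=\max(|I|,N^a|B|^{-\alpha},\Delta)$. If $x\ge\Delta_0$, use $n_B\le|B|$. Otherwise use $\mathcal H(\Delta_j)$ with $x\le\Delta_j\le N^\theta x$.

*Step 2: a local rearrangement.* Fix $B$ with $|B|^\alpha\Delta'\ge N^a$. Divide it into *cells* $b$ of a level $d$ chosen so that
$$\omega:=2^{-\alpha(d-1)}\asymp\Delta N^{-2\theta}.$$
Each cell lies in a block of size $\asymp(N^a/\Delta)^{1/\alpha}$ to which $\mathcal H(\Delta)$ applies. So w.o.p. an interval of length $\Delta$ contains at most $\Lambda:=C\Delta(N^a/\Delta)^{1/\alpha}$ of the fields of any one cell. We record that
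$$\Lambda\le CN^{-\theta\gamma/\alpha}|B|\Delta',\qquad\Lambda\le N^{3a}|b|\Delta'.\tag{7}$$

We count the four quarters of the cells separately, so fix one quarter $Q$ in each cell. Choose a block $W$ in the sibling quarter of $Q$, and a block $W'$ in the other half of the cell, both of size $w\asymp N^{8\theta}$. There is room, since $|b|\ge N^{\theta_0}$.

Rearrange the spins in $W\cup W'$, keeping their sum and all other spins fixed. By (1), this has three effects on the other sites.

- No field outside $b$ changes.
- Every field in $Q$ changes by $\omega$ times the change in $M_W$.
- The field at $j\in b\setminus(W\cup W')$ changes by at most $C_0w2^{-\alpha f(j)}$. Here $f(j)$ is the least level at which $B_f(j)$ meets $W\cup W'$, and $C_0=2/(1-2^{-\alpha})$.

Call a ring at $j\in b$ *dangerous* if $j\in W\cup W'$, or if $|h_j|\le C_0w2^{-\alpha f(j)}$ just before it. If a cell has no dangerous ring, rearranging its initial spins in this way changes the outcome of no update anywhere.

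By (6), dangerous rings in a given cell have intensity at most
$$2w+CN^{2a}\sum_{f\le d}2^f\big(w2^{-\alpha f}+\Delta\big)\le N^{3a}|b|^\gamma.$$
By (C1), the number of cells of $B$ with a dangerous ring before $\tau$ is therefore
$$\prec1+N^{3a-\gamma\delta}|B|/|b|.\tag{8}$$

*Step 3: conditioning on the history.* Condition on the clocks and fix $t$. Let $\mathcal F$ record:

- the values assigned at all rings up to time $t$;
- all initial spins outside the sets $W\cup W'$;
- the initial sum over each $W\cup W'$;
- the individual initial spins in those $W\cup W'$ where a clock has rung by time $t$.

Given the earlier outcomes, the constraint imposed by a ring in $b$ involves only the unrecorded spins of $b$. A ring outside $B$ involves none. Hence, given $\mathcal F$, the unrecorded arrangements are independent across cells, and each is uniform on its set of admissible arrangements.

Call a cell *good* if all of the following hold:

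- no clock in $W\cup W'$ has rung by time $t$;
- all arrangements with the recorded sum are admissible;
- this sum has absolute value at most $w$;
- no interval of length $\Delta$ contains more than $\Lambda$ of the fields $h_i(t)$, $i\in Q$.

Goodness is $\mathcal F$-measurable. For the last condition this is because the fields in $Q$ move rigidly. W.o.p., every cell without a dangerous ring is good. By (7) and (8), the other cells contribute $O(N^{-c}|B|\Delta')$ to the count in any interval of length at most $\Delta$.

In a good cell, $h_i(t)=a_i+\omega M_W$ for $i\in Q$, where $a_i$ is $\mathcal F$-measurable. The number of plus spins in $W$ has the hypergeometric law
$$\pi(y)\propto\binom wy\binom w{P-y},\qquad w/2\le P\le3w/2.$$
Its mass outside $|y-P/2|\le\sqrt w\log N$ is at most $2e^{-2\log^2N}$. Within twice that range, $\pi(y+1)/\pi(y)=1+O(w^{-1/2}\log N)$.

Take $I'\subset I$ with $|I|=\Delta$ and $\Delta'/2\le|I'|\le3\Delta'$. These intervals cover order $N^{2\theta}$ and order $N^\theta$ points, respectively, of the lattice of spacing $2\omega$ on which $h_i(t)$ lies. Since $\sqrt w\asymp N^{4\theta}$, we obtain
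$$\mathbb P(h_i(t)\in I'\mid\mathcal F)=\big(1+O(N^{-\theta})\big)\frac{|I'|}{|I|}\mathbb P(h_i(t)\in I\mid\mathcal F)+O(e^{-\log^2N}).\tag{9}$$

Let $X'$ and $X$ be the counts in $I'$ and $I$ over the chosen quarters of the good cells. Given $\mathcal F$, each is a sum of independent terms in $[0,\Lambda]$. By Bernstein's inequality, w.o.p.
$$|X-\mathbb E[X\mid\mathcal F]|\le\varepsilon\,\mathbb E[X\mid\mathcal F]+C\varepsilon^{-1}\Lambda\log^2N,\qquad\varepsilon=N^{-\theta\gamma/2},$$
and likewise for $X'$. Also $X\le C|B|\Delta$ w.o.p., by $\mathcal H(\Delta)$. We combine these bounds with (7) and (9), restore the other cells, and add the four quarters. The result is
$$n_B(I')=\frac{|I'|}{|I|}\,n_B(I)+O(N^{-c}|B|\Delta').\tag{10}$$

*Step 4: conclusion.* W.o.p. there are at most $N$ rings before $\tau$, and all fields lie in $[-N,N]$. A union bound therefore gives (10) at all times and for all endpoints in $N^{-2}\mathbb Z$. Arbitrary intervals are approximated from inside and outside.

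Now insert $\mathcal H(\Delta)$ into (10), use that $\rho$ is Lipschitz, and concatenate intervals. This proves $\mathcal H(\Delta')$.

After at most $1/\theta$ steps we reach $\Delta<N^aL^{-\alpha}$, where the statement is vacuous. Then (6) gives (4), because $a$ is arbitrarily small. For (5), fix one value of $a$ and use the last nonvacuous resolution, which is at most $N^{2a}L^{-\alpha}$. For shorter intervals, both terms on the left of (5) are $O(N^{2a}L^\gamma)$. ∎

### 2.2 The response of a block

We now compare $S^{(l)}$ with $S^{(l')}$, marking the latter by primes. Let $B$ have level $q=\min(l,r)$, and suppose $l'\ge q-1$. Define
$$g=\sum_{f=q}^{l'}2^{-\alpha f}M'_{B_f}-\sum_{f=q}^{l}2^{-\alpha f}M_{B_f},\qquad\Gamma(t)=\int_0^t\min(|g|,1)\,ds.$$
When $l\ge r$, this is $g=G'_B-G_B$.

**Proposition 2.** We have
$$M'_B(t)-M_B(t)\prec1+|B|\Gamma(t).\tag{11}$$
If $l\ge r$, then w.o.p., for all $t$,
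$$\Big|m'_B(t)-m_B(t)-\int_0^t\big[\Phi(G'_B)-\Phi(G_B)\big]ds\Big|\le N^{-c}\Gamma(t)+N^{-3/4}.\tag{12}$$

*Proof.* Let $D=D(t)$ be the set of sites of $B$ at which the processes have differed by time $t$. Then $h'_i=h_i+g+v_i$, where
$$|v_i|\le2\sum_{f<q}2^{-\alpha f}|D\cap B_f(i)|+C|B|^{-\alpha}.$$
We claim that, uniformly in $x\in\mathbb R$,
$$\#\{i\in B:|h_i-x|\le2|v_i|\}\prec|B|^\gamma(1+|D|).\tag{13}$$
For such a site, $|h_i-x|$ is at most $2K$ times one of the nonzero terms in the bound on $v_i$. By (4), a block $b$ of level $f<q$ that meets $D$ accounts for $\prec2^{\gamma f}|D\cap b|$ sites, and the last term accounts for $\prec|B|^\gamma$. Summing over blocks and levels proves (13).

Let $\phi_i,\phi'_i$ be the values that a ring at $i$ would assign. They can differ only if $|h_i|\le|g|+|v_i|$. By (4) and (13),
$$\#\{i\in B:\phi_i\ne\phi_i'\}\prec|B|\min(|g|,1)+|B|^\gamma(1+|D|).\tag{14}$$
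So (C1) gives
$$|D(t)|\prec1+|B|\Gamma(t)+\tau L^\gamma(1+|D(t)|).$$
Since $\tau L^\gamma\prec N^{-\gamma\delta}$, the last term can be absorbed. Thus $|D(t)|\prec1+|B|\Gamma(t)$, which proves (11).

Now let $|B|=L$. The drift of $M'_B-M_B$ is $\sum_i(\phi_i'-\phi_i)-(M'_B-M_B)$. The second term integrates to $\prec\tau(1+L\Gamma)$. By (14), the integrated jump intensity is $\prec1+L\Gamma$. So (C1) bounds the martingale part by $\prec N^{-1/8}L\Gamma+N^{1/8}$.

Let $I$ be the interval between $0$ and $-g$. Applying (13) at $x=0$ and $x=-g$ shows that
$$\sum_{i\in B}(\phi'_i-\phi_i)-2\operatorname{sgn}(g)\,n_B(I)\prec L^\gamma(1+|D|).$$
By (5), $2\operatorname{sgn}(g)n_B(I)$ equals $L[\Phi(G'_B)-\Phi(G_B)]$ up to twice the error in (5). Integrating in time and dividing by $L$ gives (12). ∎

As a first consequence, the levels up to $r$ barely move the block magnetizations.

**Corollary 2.** For blocks $B$ of level $r$, we have $m^{(r)}_B(t)-m_B(0)\prec N^{-c}L^{-1/2}$.

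*Proof.* Put $l_0=\lceil\gamma K/2\rceil$. Let $X$ be the maximum of $2^{-f/2}|M^{(f)}_b(t)-M_b(0)|$ over $t\le\tau$ and blocks $b$ of levels $f\in[l_0,r]$. For $B$ of level $l$ in this range,
$$M^{(l)}_B(t)-M_B(0)=\sum_{\substack{b\subseteq B\\\text{level }l_0}}\big(M_b^{(l_0)}(t)-M_b(0)\big)+\sum_{f=l_0+1}^l\ \sum_{\substack{b\subseteq B\\\text{level }f}}\big(M_b^{(f)}(t)-M_b^{(f-1)}(t)\big).$$
Counting rings shows that the terms of the first sum are $\prec1$. By (11), with $g=-2^{-\alpha f}M_b^{(f)}$, the other terms are $\prec1+\tau2^{\gamma f}2^{f/2}(1+X)$. Applying (C2) at each level gives $X\prec2^{-l_0/2}+\tau L^\gamma(1+X)$. Hence $X\prec N^{-c}$. ∎

### 2.3 The linear scenario

Let $\mathbf m^{(l)}$ and $\mathbf G^{(l)}$ be the vectors of magnetizations and coarse fields, indexed by the blocks of level $r$. We use the supremum norm. Let $P_f$ average over blocks of level $f$, and set
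$$A_l=\sum_{f=r}^l2^{\gamma f}P_f,\qquad\lambda_l=\sum_{f=r}^l2^{\gamma f}.$$
Then
$$\mathbf G^{(l)}=A_l\mathbf m^{(l)},\qquad\|A_l\|=\lambda_l,\qquad P_lA_l=\lambda_lP_l,\qquad\lambda_{l-1}\le2^{-\gamma}\lambda_l.$$
Write $\lambda=\lambda_K\asymp N^\gamma$, and define $t_1$ by $e^{\chi\lambda t_1}=N^\nu$. For large $N$ we have $t_1\le\tau/2$.

**Proposition 3.** For $t\le t_1$ and all blocks $B$ of level $r$, the full process satisfies
$$m_B(t)-e^{\chi\lambda t}m(0)\prec N^{\nu-1/2-c}.$$

*Proof.* For $l>r$, put $\mathbf z_l=\mathbf m^{(l)}-\mathbf m^{(l-1)}$ and define $\mathbf e_l$ by
$$\mathbf z_l(t)=\chi\int_0^t\big(\mathbf G^{(l)}-\mathbf G^{(l-1)}\big)ds+\mathbf e_l(t).\tag{15}$$
The integrand equals $A_{l-1}\mathbf z_l+2^{\gamma l}P_l\mathbf m^{(l)}$.

Let $T$ be the first time that some $\|\mathbf G^{(l)}\|$ exceeds $N^{-\nu/2}$, or $t_1$ if that comes first. Since $\rho$ is Lipschitz, (12) gives w.o.p., for $t\le T$,
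$$\|\mathbf e_l(t)\|\le N^{-c}\int_0^t\|\mathbf G^{(l)}-\mathbf G^{(l-1)}\|ds+N^{-3/4}.$$
Set
$$E_l(t)=2^{-l/2}e^{\chi\lambda_lt},\qquad Y=\max_{r\le l\le K}\sup_{t\le T}\frac{\|P_l\mathbf m^{(l)}(t)\|}{E_l(t)}.$$
We have $(\chi+N^{-c})\lambda_{l-1}\le\chi\lambda_l$ and $\lambda\tau\prec1$. Gronwall's inequality in (15) therefore yields, for $t\le T$,
$$\|\mathbf z_l(t)\|\prec(1+Y)E_l(t),\qquad\|\mathbf e_l(t)\|\prec N^{-c}(1+Y)E_l(t).\tag{16}$$

Next we use the cancellation of errors between blocks. Define
$$\mathbf R_l(t)=P_l\mathbf m^{(l)}(t)-\chi\lambda_l\int_0^tP_l\mathbf m^{(l)}ds,\qquad\mathbf e_r=\mathbf R_r-\mathbf m(0).$$
By Corollary 2, $\mathbf e_r$ also obeys the second bound in (16). Applying $P_l$ to (15) gives $\mathbf R_l=P_l\mathbf R_{l-1}+P_l\mathbf e_l$, so
$$\mathbf R_l=P_l\mathbf m(0)+\sum_{f=r}^lP_l\mathbf e_f.$$

The value of $P_f\mathbf e_f$ on a block of level $f$ depends only on the data in that block, and is odd in its initial spins. By (C2) and (16),
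$$\|P_l\mathbf e_f\|\prec2^{-(l-f)/2}N^{-c}(1+Y)E_f(t)\le N^{-c}(1+Y)E_l(t).$$
Solving the integral equation that defines $\mathbf R_l$, we find
$$\big\|P_l\mathbf m^{(l)}(t)-e^{\chi\lambda_lt}P_l\mathbf m(0)\big\|\prec N^{-c}(1+Y)E_l(t).\tag{17}$$
Since $\|P_l\mathbf m(0)\|\prec2^{-l/2}$, it follows that $Y\prec1$.

Summing (16) over levels now gives
$$\|\mathbf m^{(l)}(t)\|\prec L^{-1/2}e^{\chi\lambda_lt}.\tag{18}$$
Thus $\|\mathbf G^{(l)}\|\prec N^{-\nu+\delta/2}$ up to and including time $T$. As $\delta<\nu$, w.o.p. $T=t_1$.

The case $l=K$ of (17) is the claim for the global magnetization. It remains to bound
$$(1-P_K)\mathbf m^{(K)}=(1-P_K)\mathbf m^{(K-1)}+\mathbf y,\qquad\mathbf y=(1-P_K)\mathbf z_K.$$
By (15), $\mathbf y=\chi\int_0^tA_{K-1}\mathbf y\,ds+(1-P_K)\mathbf e_K$. So (16) and Gronwall's inequality give $\|\mathbf y\|\prec N^{\nu-1/2-c}$. Finally, (18) gives
$$\|\mathbf m^{(K-1)}\|\prec N^{-1/2+\delta/2+2^{-\gamma}\nu}=N^{\nu-1/2-3\delta/2}.\qquad∎$$

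### 2.4 Selection of the state

We can now prove part 2 of Theorem 1. Fix an exponent $c_1\in(0,\nu/2]$ that is valid in both (12) and Proposition 3. Except with probability $O(N^{-c_1/2})$, we have $|m(0)|\ge N^{-1/2-c_1/2}$. By symmetry we take $m(0)>0$.

Apply (12) with $l=r$ and $l'=K$, at times $t_1$ and $t\in[t_1,\tau]$. Corollary 2 and Proposition 3 give
$$|m_B^{(r)}|+\int_0^\tau|G^{(r)}_B|\,ds\prec L^{-1/2},\qquad\int_0^{t_1}|G_B|\,ds\prec N^{\nu-1/2},$$
where $G_B$ is the coarse field of the full process. Subtracting the two instances of (12), we obtain
$$m_B(t)\ge N^\nu m(0)+\int_{t_1}^t\big[\Phi(G_B)-N^{-c_1}\min(|G_B|,1)\big]ds-\mathcal E,\qquad\mathcal E\prec N^{\nu-1/2-c_1}.$$
W.o.p., the error $\mathcal E$ is smaller than half the first term.

Let $y(t)=\min_Bm_B(t)$. While $y\ge0$, every $G_B$ is at least $\lambda y$. Positivity of $\rho$ gives $\Phi(x)\ge2c_2\min(x,1)$ for $x\ge0$, with $c_2>0$. Therefore $y$ stays positive and
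$$y(t)\ge N^{-1}+c_2\int_{t_1}^t\min(\lambda y(s),1)\,ds.$$
By comparison with the corresponding differential equation, $\lambda y$ reaches $1$ within a time $C\lambda^{-1}\log N$. Its lower bound then grows linearly at rate $c_2\lambda$. Hence $G_B(\tau)\ge c\log^4N$ for every $B$.

By (3), the rest of each local field is $O(\log^2N)$ w.o.p., so all fields are positive at time $\tau$. From then on spins can only flip to $+1$, and these flips raise the fields. Once every clock has rung again, the state is $\mathbf 1$. This completes the proof of Theorem 1. ∎

## 3. Outlooks and conclusions

The proofs show why the outcome is not monotone. For $\sigma<1/4$, the initial field is dominated by the largest blocks, and with positive probability it already has the sign pattern of a mixture. The updates then lock that pattern in.

For $1/4<\sigma<1/2$, nearby spins supply a noise of order one, and Proposition 1 shows that this noise smooths the update rule. The collective modes then grow linearly for long enough that the fastest one, the uniform mode, overtakes the others. The selection is thus decided by a gap between growth rates, which a comparison of initial fields does not detect.

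For $\sigma>1/2$, small blocks resist any outside field. In the range considered in [2], the quench therefore approaches neither a ferromagnetic state nor a mixture of fixed depth. We have not proved that the final magnetization vanishes there.

The two boundary values, synchronous updates and networks with several patterns remain open. So does the ring studied in [9], since our rearrangements use the fact that a block acts on its exterior only through its total spin.

## Appendix A: Elementary estimates

*The density $\rho$.* Put $J_d=2^{-\alpha d}/(1-2^{-\alpha})$. Splitting each $X_d$ with $d\ge2$ into two halves gives $\eta=J_1X_1+V+V'$, where the three terms are independent and $V,V'$ have the same law. The characteristic function of $V$ is $\prod_{d\ge2}\cos(J_dy)^{2^{d-2}}$. For large $|y|$, keep only a factor with $J_d|y|\in(2^{-\alpha},1]$. This bounds its modulus by $C\exp(-c|y|^{1/\alpha})$.

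Since $1/\alpha>1$, the variable $V$ has a real-analytic density with bounded derivatives. This density is positive away from isolated zeros, so its convolution with itself is positive everywhere. The stated properties of $\rho$ follow.

*Proof of (C1).* Let $\mathcal M$ be the martingale part. Since $e^x-1-x\le x^2$ for $|x|\le1$, the process $\exp(y\mathcal M_t-16y^2\int_0^t\varrho)$ is a supermartingale for $|y|\le1/4$. Take $y=\pm\varepsilon/16$ and apply the maximal inequality.

*Proof of (C2).* Condition on the clocks, and on the initial configuration of each block up to a global sign. The remaining signs are independent and uniform. Apply Hoeffding's inequality at the ring times and at the multiples of $N^{-3}$, and use the Lipschitz bound in between.
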